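# Same Loss, No Rule: Lookup Tables Are Nearly Optimal under Polar Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

How much training loss does a network save by learning the rule of modular addition instead of storing the table? Polar (Muon-type) updates with weight decay confine each hidden matrix to a spectral-norm ball, and we show that in this ball a wide, deep ReLU network saves almost nothing. With $D$ hidden layers, the optimal normalized margin is $1-\Theta(1/D)$ up to sampling error. This holds for every Latin square, with constants independent of its order $p$. A bias-free lookup network of width $7p^2$ attains this rate with any prescribed held-out predictions. Along a line segment of such networks, the training logits are constant while held-out accuracy goes from zero to one. The effect needs both the spectral norm and a second hidden layer. With one hidden layer, or with a Schatten-$q$ norm for $2\le q<\infty$ at any fixed depth, the rule is more efficient than memorization by a power of $p$. The polynomial efficiency gap often invoked to explain grokking thus disappears exactly in the geometry of Muon.

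## 1 Introduction

A common account of grokking [2] compares two ways of fitting the training set. Memorization is found first, but the rule yields larger logits at the same weight norm, so weight decay eventually selects it [3, 4]. If the norm is held at a fixed level, this account predicts a large fall in training loss when the rule takes over.

Kumar and Sankaranarayanan [1] report something different. They train ReLU networks on modular addition with Polar hidden updates, normalized head updates and weight decay. With three to five hidden layers, held-out accuracy recovers while the training cross-entropy (CE) stays near $\frac12\log p$. When normalized gradient steps replace the Polar steps, the CE keeps falling. Their theorems construct flat windows for one hidden layer, and they leave deeper networks open. Their observations suggest a question about the whole constraint set.

> *Within the norm ball that Polar updates impose on a deep network, how far below the loss of a lookup table can the training loss go?*

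**Our Contributions.** We answer this question with a rate that is sharp in the depth and uniform in the size of the table. Margins are normalized by the product of the layer radii.

- **A floor under the loss (Theorem 4.1).** At any width, the mean training margin with $D$ hidden layers is at most $\cos^{D+1}\!\big(\pi/(2D+2)\big)$, up to sampling error.
- **Lookup nearly attains it (Theorem 4.2).** Every labeling of the grid is realized with margin at least $\max\{1/4,\,1-8/(D+3)\}$ for $D\ge2$. Hence a Polar trajectory that has matched the lookup network can gain only $O(1/D)$ more margin, up to sampling error, however its features change (Corollary 4.3).
- **A dichotomy (Theorem 4.4).** Among all depths $D$ and Schatten exponents $q\in[2,\infty]$, the advantage of the rule over memorization stays bounded as $p\to\infty$ if and only if $q=\infty$ and $D\ge2$.

These are statements about the ball in which training takes place. We do not prove that training from a random initialization reaches the lookup level. Sections 2 and 3 give background and definitions, Section 4 states the results, and Sections 5 and 6 discuss their reach. The appendices contain the proofs.

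## 2 Related Work

**Grokking and efficiency.** Circuit efficiency [3], weight-norm dynamics [4] and late-phase implicit bias [5] all attribute generalization to a preference for small norm. For shallow quadratic networks on modular addition, small norm implies generalization [6], and the maximum-margin solution has Fourier features [7]. The rule-based network that we use for comparison is a variant of known Fourier constructions [8, 9, 10].

**Orthogonalized updates.** Muon [11] with decoupled decay is a conditional-gradient method on a spectral-norm ball [12, 13]. Without decay, it is biased toward the spectral margin on smooth homogeneous networks [14]. The half-grid construction of [1] solves a convex program over this ball for one layer with fixed gates. We estimate the optimum over all layers and all gates.

**Spectrally bounded networks.** ReLU networks with unit spectral norms cannot represent $|x|$ exactly [15]. Goujon [16] recently proved that they nevertheless approximate every $1$-Lipschitz map, and Murari, Furuya and Schönlieb [17] prove universality for related architectures. For fixed $p$ and with biases, this already gives the limit $D\to\infty$ of our lookup margin. Width and depth are not controlled in [16], whereas the question here concerns fixed depth and growing $p$. It is also known that spectral norms alone give no width-independent sample complexity [18, 19]. We add the sharp rate, its independence of $p$ and of the table, and the dichotomy.

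**Borrowed tools.** Firm nonexpansiveness of activations is used for Lipschitz certificates in [20]. Turning a vector by many slightly rotated projections, with the resulting product of cosines, is the mechanism of the quantum Zeno effect [21]. The Frobenius complexity bound, and the use of low-rank approximation under Schatten constraints, come from [18].

## 3 Problem Setup

### 3.1 Task, model, and loss

Let $p\ge3$ and $\Omega=\mathbb Z_p^2$. The labeling $y:\Omega\to\mathbb Z_p$ is a *Latin square*: each label occurs once in every row and column. The main example is $y(a,b)=a+b$. We identify $x=(a,b)$ with $(e_a,e_b)\in\mathbb R^{2p}$. The training set $S\subset\Omega$ has $n$ pairs, and $S^c$ is held out.

As in [1], the network has $D$ bias-free hidden layers of width $M$:
$$h^{(0)}(x)=x,\qquad h^{(\ell)}=\sigma(W^{(\ell)}h^{(\ell-1)}),\qquad f=Vh^{(D)},\qquad \sigma=\mathrm{ReLU}.$$
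Let $C_p=I-\mathbf 1\mathbf 1^\top/p$ and $T_x=C_pe_{y(x)}$. The *margin* at $x$ is $f_{y(x)}(x)-\max_{c\ne y(x)}f_c(x)$. The *mean margin* on $B\subseteq\Omega$ replaces the largest rival logit by the average one:
$$\mu_B(f)=\frac{p}{p-1}\cdot\frac1{|B|}\sum_{x\in B}\langle T_x,f(x)\rangle .$$
Let $L(f)$ be the mean training CE. Two applications of Jensen's inequality give
$$L(f)\ge\Phi(\mu_S(f)),\qquad \Phi(\mu)=\log\big(1+(p-1)e^{-\mu}\big).\tag{1}$$
The function $\Phi$ is decreasing and $1$-Lipschitz, and $\Phi(0)=\log p$.

### 3.2 Normalized updates and their balls

Let $F$ be the negative gradient for $W^{(\ell)}$, with thin singular value decomposition $U\Sigma Z^\top$, and let $G$ be the negative gradient for $V$. The updates of [1] are
$$W^{(\ell)}\leftarrow(1-\eta_\ell\lambda_\ell)W^{(\ell)}+\eta_\ell\frac{UZ^\top}{\sqrt{\operatorname{rank}F}},\qquad V\leftarrow(1-\eta_V\lambda_V)V+\eta_V\frac{G}{\|G\|_F}.\tag{2}$$
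A zero gradient gives no step. We take every product $\eta\lambda$ in $(0,1]$.

For $q\in[2,\infty]$, let $\|\cdot\|_q$ be the Schatten norm, so that $q=2$ is the Frobenius norm and $q=\infty$ the spectral norm. Given positive radii, define
$$\mathcal B_q=\big\{\|W^{(\ell)}\|_q\le R_\ell\ \text{for all }\ell,\ \ \|V\|_F\le R_V\big\},\qquad \Gamma=\frac{R_V\prod_\ell R_\ell}{\sqrt{p-1}}.$$
Suppose the nonzero gradients of layer $\ell$ have rank at least $r_\ell$. Then each update (2) is a convex combination of the current weights and a point of $\mathcal B_\infty$, where
$$R_\ell=1/(\lambda_\ell\sqrt{r_\ell}),\qquad R_V=1/\lambda_V.\tag{3}$$
The usual Muon scaling does not divide by the rank and needs no rank assumption. Frobenius-normalized hidden steps lead in the same way to $\mathcal B_2$.

### 3.3 Regular splits

Write $\|\phi\|_B^2$ for the average of $\phi^2$ over $B$. The split is *$\varepsilon$-regular* if
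$$(1-\varepsilon)\|\phi\|_\Omega^2\le\|\phi\|_S^2\le(1+\varepsilon)\|\phi\|_\Omega^2\quad\text{for all }\phi(a,b)=u_a+u'_b+w_{y(a,b)}.\tag{4}$$
Both splits analyzed in [1] are regular (Lemma A.1). A random split of density $\rho$ has $\varepsilon=O(\sqrt{\log p/(\rho p)})$, and the quadratic-residue split has $\varepsilon=O(p^{-1/2})$.

### 3.4 Supported part and Fourier fraction

The gradient of a weight matrix vanishes on the directions orthogonal to all its training inputs, so only decay acts there. The *supported part* $\hat f$ of a network removes these directions. It multiplies each weight matrix on the right by the orthogonal projector onto the span of that matrix's training inputs. This changes no training activation and increases no norm.

The *Fourier fraction* $A_H$ of a hidden layer [1] is the share of its centered energy on $\Omega$ that lies in the mean-zero functions of $y(x)$.

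## 4 Main Theoretical Results

Two constants govern the results:
$$\bar\kappa_D=\cos^{D+1}\frac{\pi}{2D+2},\qquad \kappa_D=\Big(\frac m{m+1}\Big)^2,\quad m=\Big\lfloor\frac{D+2}4\Big\rfloor .$$
Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ and $m+1\ge(D+3)/4$, we have, for $D\ge2$,
$$\bar\kappa_D\le1-\frac1{D+2},\qquad \kappa_D\ge\max\Big\{\frac14,\ 1-\frac8{D+3}\Big\}.\tag{5}$$

### 4.1 A floor under the training loss

**Idea of the bound.** The inputs are additive functions of $(a,b)$, and the centered labels are orthogonal to all such functions. The network must therefore turn its representation through a right angle. A ReLU layer that turns it by $\theta$ shortens it by a factor $\cos\theta$ or more, and the head acts as one last projection.

> **Theorem 4.1 (Loss floor).**
>
> **Parameters.** Let $y$ be any Latin square, let $D\ge1$, and let the width be arbitrary.
>
> **Split.** Let $S$ be $\varepsilon$-regular with $\varepsilon\le1/2$.
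>
> Every $f\in\mathcal B_\infty$ satisfies
> $$\mu_S(f)\le(\bar\kappa_D+3\varepsilon)\Gamma,\qquad L(f)\ge\Phi\big((\bar\kappa_D+3\varepsilon)\Gamma\big).$$

**Proof outline.** Appendix A associates a vector $z_\ell$ in the plane with each layer. Its coordinates measure the additive and the non-additive variation within rows of the table. Monotonicity of the ReLU gives $|z_\ell|^2\le\langle z_\ell,z_{\ell-1}\rangle$, and the product of cosines follows.

### 4.2 A lookup network near the floor

**Idea of the construction.** The obvious lookup network gives each pair its own neuron. Its spectral norms grow with $p$, because each operand feeds $p$ neurons and each label collects $p$ of them. We avoid both costs by working in Hadamard bases. For signs $s,t$, the identity $|s+t|=1+st$ converts the codes of $a$ and $b$ into a code of the pair. The identity $|s|=1$ then merges orthogonal codes that share a label. One ReLU layer computes such an absolute value at half the amplitude. Spreading the computation over $2m-1$ layers improves $1/2$ to $m/(m+1)$.

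> **Theorem 4.2 (Lookup network).**
>
> **Parameters.** Let $D\ge2$ and $M\ge7p^2$, and let $g_0,g_1:\Omega\to\mathbb Z_p$ be arbitrary.
>
> There is a line segment $(f_t)_{t\in[0,1]}$ in $\mathcal B_\infty$, along which only one weight matrix varies, with the following properties. In (ii)–(iv), take $g_1=y$, and take $g_0=y$ on $S$ and $g_0=y+1$ on $S^c$.
>
> (i) **Arbitrary tables.** For every $x\in\Omega$,
> $$f_t(x)=\kappa_D\Gamma\,C_p\big[(1-t)e_{g_0(x)}+t\,e_{g_1(x)}\big].$$
>
> (ii) **Recovery at constant loss.** The training activations do not depend on $t$. Every training margin is $\kappa_D\Gamma$, and $L(f_t)=\Phi(\kappa_D\Gamma)$. Held-out accuracy is zero for $t<1/2$ and one for $t>1/2$.
>
> (iii) **The supported part only memorizes.** If $S$ is $\frac12$-regular, then for an absolute constant $C$,
> $$\|\hat f_t(x)\|_2\le CD^2\sqrt{p/n}\;\Gamma\qquad\text{for all }x\in S^c.$$
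>
> (iv) **A large Fourier fraction.** Fix $D$, and let $p\to\infty$ along $o(1)$-regular splits with $n/p^2\to\rho>0$. The last hidden layer of $\hat f_t$ satisfies
> $$A_H\to\rho\,\frac{m(m+1)}{m(m+1)+2}\ge\frac\rho2 .$$

**Interpretation.** Let $\mu^*$ be the largest mean training margin in $\mathcal B_\infty$. The two theorems and (5) give, for every Latin square,
$$\frac1{D+2}-3\varepsilon\ \le\ 1-\frac{\mu^*}{\Gamma}\ \le\ \frac8{D+3}.$$
The same bounds hold with $\Phi^{-1}(\min L)$ in place of $\mu^*$. Up to sampling error, a group law can therefore affect only the constant in front of $1/D$. In particular, no generalization guarantee can follow from having a margin within a factor four of the optimum, even if $99\%$ of the table is observed.

Clause (iii) shows that the memorization does not rely on weights that the training set cannot see. The hidden matrices of $\hat f_t$ have rank at most $2p-1$ in the first layer and at most $n$ afterwards. When the $r_\ell$ take these maximal values, $\hat f_t$ thus also obeys the Frobenius bounds $1/\lambda_\ell$ that (2) imposes. Clause (iv) shows that a network with vanishing normalized held-out logits can have a large last-layer Fourier fraction.

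**Proof outline.** Lemma B.1 computes an absolute value gradually. Appendix B.2 applies it twice, with a routing matrix in between that stores the table. Appendix B.3 follows a held-out input through the supported part.

The floor applies to actual training at all times. Along a trajectory of (2), let $\Gamma_t$ be $\Gamma$ computed with the radii $\max\{R_\ell,\|W^{(\ell)}_t\|_\infty\}$ and $\max\{R_V,\|V_t\|_F\}$, where $R_\ell,R_V$ are as in (3).

> **Corollary 4.3 (The loss cannot fall much further).** Let $D\ge2$, let $S$ be $\varepsilon$-regular with $\varepsilon\le1/2$, and put $\delta=8/(D+3)+3\varepsilon$. Consider a trajectory of (2), from any initialization, with the rank bounds of Section 3.2. If $L_{t_0}\le\Phi(\kappa_D\Gamma_{t_0})$ at some time $t_0$, then
> $$L_t\ge L_{t_0}-\delta\,\Gamma_{t_0}\qquad\text{for all }t\ge t_0 .$$
> If also $L_{t_0}\ge\theta\log p\ge\log2$, then $L_t\ge(1-4\delta/\theta)L_{t_0}$ for all $t\ge t_0$.

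### 4.3 Only the spectral norm closes the gap

Call $f$ a *memorizer* if $\mu_{S^c}(f)\le\mu_S(f)/2$. The *efficiency gap* is
$$\mathrm{Gap}(q,D)=\frac{\sup\{\mu_S(f):f\in\mathcal B_q\}}{\sup\{\mu_S(f):f\in\mathcal B_q\text{ is a memorizer}\}}.$$
By homogeneity, it does not depend on the radii.

> **Theorem 4.4 (Dichotomy).**
>
> **Parameters.** Let $y(a,b)=a+b$ and $M\ge7p^2$. Fix $D\ge1$, $q\in[2,\infty]$ and $\rho\in(0,1)$. The constants $c,C>0$ may depend on these three numbers.
>
> **Sampling.** Each pair enters $S$ independently with probability $\rho$.
>
> With probability tending to one as $p\to\infty$, the following hold.
>
> (i) **Bounded gap.** If $q=\infty$ and $D\ge2$, then $\mathrm{Gap}(q,D)\le\bar\kappa_D/\kappa_D+o(1)$. This ratio is below $4$ and is $1+O(1/D)$.
>
> (ii) **Polynomial gap.** In every other case, put $\nu=1/\big(2+(q-2)(D-1)\big)$, with $\nu=1/2$ if $D=1$. Some network in $\mathcal B_q$ has margin at least $c\,\Gamma p^{-1/q}(\log p)^{-(D-1)/q}$ on all of $\Omega$, while
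> $$|\mu_S(f)-\mu_{S^c}(f)|\le C\,\Gamma p^{-1/q-\nu}\qquad\text{for all }f\in\mathcal B_q.$$
> Hence $\mathrm{Gap}(q,D)\ge p^{\nu-o(1)}$.
>
> (iii) **Room for the loss to fall.** In the cases of (ii), suppose a memorizer in $\mathcal B_q$ has $L\le\log p-1$. Then the same ball contains a network with perfect held-out accuracy and $L\le\exp(-p^{\nu-o(1)})$.

**Interpretation.** For normalized gradient steps, and for Polar steps with one hidden layer, the gap is at least $p^{1/2-o(1)}$. A memorizer at a nontrivial loss level is then far from optimal in margin. The lookup network needs a hidden matrix with about $n$ singular values of comparable size, and only the spectral norm charges nothing for that rank. With one hidden layer, the rank is at most $2p$.

**Proof outline.** Clause (i) combines Theorems 4.1 and 4.2. Appendix C proves the uniform bound first for $q=2$, and then for general $q$ by discarding small singular values. A Fourier network supplies the margin.

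## 5 Comparison with Reported Experiments

We ran no experiments, but two observations in [1] point in the direction of our results. First, at depth three, Polar steps give a flat loss during recovery and normalized gradient steps give a falling one. Second, at depth four, raising the width from 256 to 512 leaves held-out accuracy at $0.92$–$0.95$ within the same training budget. This is what one would expect if width makes lookup cheaper.

The comparison is only qualitative. Those widths are well below $7p^2$, and at those depths our two bounds differ by a factor of about three. The one-hidden-layer plateaus of [1] are finite-window effects that our floor does not explain.

## 6 Discussion

In the ball imposed by Polar updates, the best training loss of a wide, deep network is determined to leading order by the norms alone. Once the training set is stored efficiently, little loss remains to be gained, and held-out accuracy can still go from zero to one. An explanation of grokking under Muon that is uniform in width and depth must therefore use the trajectory, or the remaining $O(1/D)$ of margin.

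Three questions remain open. We do not know whether exact minimizers generalize, since the rule may win the $O(1/D)$ term. We do not know the smallest width at which the gap closes. Finally, Corollary 4.3 assumes that training reaches the lookup level, and it bounds later decreases of the loss but not increases.

## Appendix A. The loss floor

Notation is local to each appendix. By homogeneity, Appendices A and B take $R_\ell=1$ and $R_V=\sqrt{p-1}$, so that $\Gamma=1$. Let $X$ and $T$ have rows $x^\top$ and $T_x^\top$. A subscript $S$ restricts the rows. The nonzero eigenvalues of $X^\top X$ are $p$ and $2p$, and $T^\top T=pC_p$.

### A.1 Regular splits

**Lemma A.1.** (i) For any Latin square, a random split of density $\rho$ is $\varepsilon$-regular with $\varepsilon=18\sqrt{\log p/(\rho p)}$ and probability at least $1-6p^{-3}$, provided $\varepsilon\le1$.

(ii) For addition modulo an odd prime, the split $\{(a,b):b-a\text{ is a nonzero square}\}$ is $2/(\sqrt p-1)$-regular.

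*Proof.* (i) On $\Omega$, the space in (4) is the orthogonal sum of the constants and the mean-zero functions of $a$, of $b$ and of $y(a,b)$. The rows $u_x$ of an orthonormal basis matrix therefore satisfy $\|u_x\|^2=(3p-2)/p^2\le3/p$.

Put $\delta=\varepsilon/3$. By the matrix Chernoff bound [22, Theorem 1.1], the eigenvalues of $\sum_{x\in S}u_xu_x^\top$ lie in $[(1-\delta)\rho,(1+\delta)\rho]$ except with probability $6p\,e^{-\delta^2\rho p/9}=6p^{-3}$. Testing on the constant function puts $n/p^2$ in the same interval. Dividing gives (4).

(ii) Write $\mathrm e(t)=e^{2\pi it/p}$. The complexified space is spanned by the constants and the triples $\mathrm e(ka),\mathrm e(kb),\mathrm e(k(a+b)/2)$ for $k\ne0$. These functions are orthonormal on $\Omega$.

On $S$, put $b=a+d$. Averaging over $a$ shows that different values of $k$, including $k=0$, remain orthogonal. Within a triple, each off-diagonal inner product is an average of $\mathrm e(td)$ over nonzero squares $d$, with $t\ne0$. By the Gauss sum, its modulus is at most $(\sqrt p+1)/(p-1)=1/(\sqrt p-1)$. Each row of the Gram matrix has two such entries. ∎

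Let $P$ be the orthogonal projector of $\mathbb R^S$ onto the additive functions $u_a+u'_b$, and let $Q=I-P$. If $S$ is $\varepsilon$-regular with $\varepsilon\le1/2$, then
$$\|T_S\|_\infty\le\sqrt{(1+\varepsilon)n/p},\qquad \|PT_S\|_\infty\le\varepsilon\sqrt{2n/p}.\tag{6}$$
The first bound is (4) for the function $Tw$, since $\|Tw\|_\Omega^2\le\|w\|_2^2/p$. For the second, an additive $\phi$ is orthogonal to $Tw$ on $\Omega$. Polarizing (4) bounds the average of $\phi\cdot Tw$ over $S$ by $\varepsilon\|\phi\|_\Omega\|Tw\|_\Omega$, which is at most $\sqrt2\,\varepsilon\|\phi\|_S\|w\|_2/\sqrt p$.

### A.2 The angle inequality

**Lemma A.2.** Suppose every row of the table meets $S$. Let $H_\ell$ have rows $h^{(\ell)}(x)^\top$ for $x\in S$. Then $\|QH_D\|_F\le\bar\kappa_D\sqrt{n-p}$.

*Proof.* Let $S_a$ be the training pairs with first operand $a$. Let $K$ be the orthogonal projector that subtracts the mean on each $S_a$. For $u,v\in\mathbb R^S$,
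$$\langle Ku,Kv\rangle=\sum_a\frac1{2|S_a|}\sum_{x,x'\in S_a}(u_x-u_{x'})(v_x-v_{x'}).$$
The ReLU satisfies $(\sigma(s)-\sigma(t))^2\le(\sigma(s)-\sigma(t))(s-t)$. Applying this to every neuron gives
$$\|KH_\ell\|_F^2\le\big\langle KH_\ell,\ KH_{\ell-1}W^{(\ell)\top}\big\rangle.\tag{7}$$

Row indicators are additive, so the range of $Q$ lies in that of $K$. Thus $K$ is the sum of the mutually orthogonal projectors $K-Q$ and $Q$. Put
$$z_\ell=\big(\|(K-Q)H_\ell\|_F,\ \|QH_\ell\|_F\big)\in\mathbb R^2 .$$
Split the right side of (7) along the two projectors, and use Cauchy–Schwarz and $\|W^{(\ell)}\|_\infty\le1$ on each part. This gives $|z_\ell|^2\le\langle z_\ell,z_{\ell-1}\rangle$.

Since $QX_S=0$ and $\|KX_S\|_F^2=\sum_a(|S_a|-1)$, we have $z_0=(\sqrt{n-p},0)$. If some $z_\ell$ vanishes, so does $z_D$, and we are done. Otherwise let $\theta_\ell\in[0,\pi/2]$ be the argument of $z_\ell$, and set $\theta_{D+1}=\pi/2$. Then $|z_\ell|\le|z_{\ell-1}|\cos(\theta_\ell-\theta_{\ell-1})$, so
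$$\|QH_D\|_F=|z_D|\cos(\theta_{D+1}-\theta_D)\le\sqrt{n-p}\,\prod_{\ell=1}^{D+1}\cos(\theta_\ell-\theta_{\ell-1}).$$
The $D+1$ increments lie in $[-\pi/2,\pi/2]$ and sum to $\pi/2$. By the AM–GM inequality and concavity of the cosine, the product is at most $\bar\kappa_D$. ∎

### A.3 Assembly

*Proof of Theorem 4.1.* Applying (4) to a row indicator shows that every row meets $S$. Also $\|H_D\|_F\le\|X_S\|_F=\sqrt{2n}$. By (6) and Lemma A.2,
$$\|T_S^\top H_D\|_F\le\|T_S\|_\infty\|QH_D\|_F+\|PT_S\|_\infty\|H_D\|_F\le\frac n{\sqrt p}\Big(\bar\kappa_D\sqrt{(1+\varepsilon)(1-p/n)}+2\varepsilon\Big).$$
Now $\mu_S\le\frac{p}{(p-1)n}\|V\|_F\|T_S^\top H_D\|_F$ and $1-p/n\le1-1/p$. Hence, for $p\ge3$,
$$\mu_S\le\bar\kappa_D\sqrt{1+\varepsilon}+2\varepsilon\sqrt{p/(p-1)}\le\bar\kappa_D+3\varepsilon .$$
The loss bound follows from (1). ∎

*Proof of Corollary 4.3.* Each update is a convex combination with a point of $\mathcal B_\infty$, so the radii defining $\Gamma_t$ never increase. For $t\ge t_0$, Theorem 4.1, (5) and the Lipschitz bound on $\Phi$ give
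$$L_t\ge\Phi\big((1+3\varepsilon)\Gamma_{t_0}\big)\ge\Phi(\kappa_D\Gamma_{t_0})-\delta\Gamma_{t_0}\ge L_{t_0}-\delta\Gamma_{t_0}.$$
Under the additional hypothesis, $\Phi(\kappa_D\Gamma_{t_0})\ge\log2$, so $\kappa_D\Gamma_{t_0}\le\log p$. Thus $\Gamma_{t_0}\le4\log p\le4L_{t_0}/\theta$. ∎

## Appendix B. The lookup network

### B.1 A gradual absolute value

Let $A:\mathbb R^k\to\mathbb R^N$ and $B:\mathbb R^{k'}\to\mathbb R^N$ be linear isometries with orthogonal ranges. Call $(\alpha,\beta)$ a *folded pair* if $\alpha\ge0$, $\beta\ge0$ and $|A\alpha|=B\beta$, all entrywise.

For $\phi,\psi\in[0,1]$, the map
$$E_{\phi,\psi}(u,u')=\big(\sqrt{1-\phi^2}\,u,\ \ \sqrt{1-\psi^2}\,u',\ \ \phi Au+\psi Bu'\big)$$
is a linear isometry. A *block* is a map $E'^\top\circ\sigma\circ E$, where $E$ and $E'$ are of this form. It uses $k+k'+N$ neurons, and it is $1$-Lipschitz and positively homogeneous. We call its output a *state*.

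**Lemma B.1.** For each $m\ge1$ there are $2m-1$ blocks and numbers $\xi_j,\zeta_j\in[1/(2m),1]$ with the following property. For every folded pair, the first $j$ blocks send $(\alpha,0)$ to $(\xi_j\alpha,\zeta_j\beta)$, and the neurons of block $j$ take the values $E'_j(\xi_j\alpha,\zeta_j\beta)$. The final coefficients satisfy
$$\zeta=\frac m{m+1},\qquad \frac{\xi^2}{\zeta^2}=\frac2{m(m+1)}.$$

*Proof.* **One step.** Suppose the state is $(\xi\alpha,\zeta\beta)$. Choose $0\le v<w$ with $w\le\xi$ and $v\le\zeta$. Choose $\phi,\psi$ with $\phi\xi=w$ and $\psi\zeta=v$, and put $z=(w+v)/2$.

The first two groups of preactivations are nonnegative, so the ReLU leaves them unchanged. Since $v<w$, the third group becomes
$$\sigma\big(wA\alpha+v|A\alpha|\big)=(w+v)\,\sigma(A\alpha)=z\,(A\alpha+B\beta).$$
The neuron vector is therefore $E_{z/\xi',\,z/\zeta'}(\xi'\alpha,\zeta'\beta)$, where
$$\xi'^2=\xi^2-w^2+z^2,\qquad \zeta'^2=\zeta^2-v^2+z^2.\tag{8}$$
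With $E'=E_{z/\xi',\,z/\zeta'}$, the new state is $(\xi'\alpha,\zeta'\beta)$. The sum $\xi^2+\zeta^2$ decreases by $(w-v)^2/2$, so both coefficients stay at most one.

**First phase.** Put $d=(2m(m+1))^{-1/2}$. For $j=0,\dots,m-1$, take $v=jd$ and $w=(j+2)d$. By induction from (8),
$$\zeta_j=jd,\qquad \xi_j^2=1-(j^2+2j)d^2 .$$
The requirement $w\le\xi_j$ reads $2(j+1)(j+2)d^2\le1$, which holds for $j\le m-1$. After these $m$ steps, $\xi=\zeta=md$.

**Second phase.** Put $d'=md/(m+1)$, so that $\xi=\zeta=(m+1)d'$. For $i=m+1,m,\dots,3$, take $w=\xi=id'$ and $v=(i-2)d'$. This is allowed because $\zeta$ never decreases. The step lowers $\xi$ to $(i-1)d'$ and raises $\zeta^2$ by $\big((i-1)^2-(i-2)^2\big)d'^2$. After these $m-1$ steps,
$$\xi=2d',\qquad \zeta^2=\big((m+1)^2+m^2-1\big)d'^2=2m(m+1)d'^2=\frac{m^2}{(m+1)^2}.$$
After every step of either phase, both coefficients are at least $d\ge1/(2m)$. ∎

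### B.2 Proof of Theorem 4.2(i) and (ii)

**The pair module.** Let $N_0\le2p$ be the least power of two above $p$. Let $\chi_a\in\{\pm1\}^{N_0}$, for $a\in\mathbb Z_p$, be distinct nonconstant rows of the Sylvester–Hadamard matrix. Define $A$ on $\mathbb R^{2p}$ and $B$ on $\mathbb R\oplus\mathbb R^\Omega$ by
$$A(e_a,0)=\frac{\chi_a\otimes\mathbf 1}{N_0},\quad A(0,e_b)=\frac{\mathbf 1\otimes\chi_b}{N_0},\quad B(1,0)=\frac{\mathbf 1\otimes\mathbf 1}{N_0},\quad B(0,e_{(a,b)})=\frac{\chi_a\otimes\chi_b}{N_0}.$$
These images are orthonormal. Since $|s+t|=1+st$ for signs $s,t$, the vectors $\alpha=x$ and $\beta=(1,e_x)$ form a folded pair. By Lemma B.1, the state of $x$ after $j$ blocks is
$$(\xi_jx,\ \zeta_j,\ \zeta_je_x).\tag{9}$$
Each block has at most $2p+1+p^2+4p^2\le7p^2$ neurons.

**Routing.** Let $\mathcal I$ be the set of *slots* $(x,g_0(x))$ and $(x,g_1(x))$ for $x\in\Omega$, so that $|\mathcal I|\le2p^2$. Let $\Pi_t$ discard the first two components of (9) and send
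$$e_x\ \mapsto\ \alpha_x=(1-t)e_{(x,g_0(x))}+t\,e_{(x,g_1(x))}\in\mathbb R^{\mathcal I}.$$
The vectors $\alpha_x$ have disjoint supports and norm at most one. Hence $\|\Pi_t\|_\infty\le1$.

**The label module.** Suppose $k_c$ slots carry the label $c$, and let $N_c\le2k_c+1$ be the least power of two above $k_c$. Reserve a separate copy of $\mathbb R^{N_c}$ for each label. Let $A$ send the slots with label $c$ to distinct nonconstant Hadamard rows in that copy, divided by $\sqrt{N_c}$. Let $Be_c=\mathbf 1/\sqrt{N_c}$ in the same copy.

These images are again orthonormal. Each $\alpha_x$ uses at most one slot per label, so it forms a folded pair with
$$\beta_x=(1-t)e_{g_0(x)}+t\,e_{g_1(x)} .$$
Each block has at most $3|\mathcal I|+2p\le7p^2$ neurons. The module receives $\frac m{m+1}(\alpha_x,0)$, so by Lemma B.1 the second component of its final state is $\kappa_D\beta_x$.

**Assembly.** The two modules use $4m-2\le D$ ReLU layers. The linear map before each layer is a product of isometries, their transposes and possibly $\Pi_t$, so its spectral norm is at most one. Append identity layers, which preserve nonnegative vectors, and pad the widths with zeros.

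The head applies the last $E'^\top$, keeps the second component and multiplies by $C_p$. Its Frobenius norm is $\|C_p\|_F=\sqrt{p-1}$. Only the matrix containing $\Pi_t$ depends on $t$, and it is affine in $t$. This proves (i).

For $x\in S$ in the setting of (ii), $g_0(x)=g_1(x)$, so $\alpha_x$ does not depend on $t$. The remaining claims of (ii) follow from (i). ∎

### B.3 Proof of Theorem 4.2(iii) and (iv)

Put $\omega=\sqrt{p/n}$ and fix $x\in S^c$. By (4), $X_S^\top X_S\succeq\frac n{2p^2}X^\top X$. Hence there is $c\in\mathbb R^S$ with
$$X_S^\top c=x,\qquad \|c\|_2\le2\omega .$$
Summing the first $p$ coordinates gives $\mathbf 1^\top c=1$. In particular, $x$ lies in the span of the training inputs, so the first projector of the supported part fixes it.

Let $F_j$ be block $j$ of the pair module, and let $P_j$ project onto the span of its training states (9). Training activations are isometric images of training states. The state of $x$ in the supported part therefore follows $\hat u_j=P_jF_j(\hat u_{j-1})$, with $\hat u_0=(x,0,0)$.

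**A comparison sequence.** Let $Z$ set the held-out coordinates of $\mathbb R^\Omega$ to zero, so that $P_j=P_jZ$. Define $u_0=\hat u_0$ and $u_j=ZF_j(u_{j-1})$.

We claim that $u_j=(s_jx,s'_j,0)$ for scalars $s_j,s'_j$. On an input of this form, with $x=(a,b)$, the first two neuron groups are multiples of $x$ and of $(1,0)$. The third is, entrywise, a symmetric function of the signs $\chi_a\otimes\mathbf 1$ and $\mathbf 1\otimes\chi_b$. It is thus a linear combination of $Ax$, $B(1,0)$ and $B(0,e_x)$. Applying $E_j'^\top$ and then $Z$ proves the claim. Also $\|u_j\|\le\sqrt2$.

**Distance to the training span.** Write $\Delta(u)=\|(I-P_j)u\|$. The mean training input has norm at most $\sqrt2\,\omega$, and $\|\mathbf 1_S/n\|\le\omega$. Averaging the states (9) over $S$ therefore gives
$$\Delta(0,1,0)\le\big(\sqrt2\,\xi_j/\zeta_j+1\big)\omega .$$
Combining them with the coefficients $c$ gives $(\xi_jx,\zeta_j,\zeta_jc)$, so
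$$\Delta(x,0,0)\le\frac{\zeta_j}{\xi_j}\big(\Delta(0,1,0)+2\omega\big)\le\big(\sqrt2+3\zeta_j/\xi_j\big)\omega .$$
Since $\xi_j,\zeta_j\in[1/(2m),1]$, we get $\Delta(u_j)=O(m\omega)$.

Now $\|\hat u_j-u_j\|\le\|\hat u_{j-1}-u_{j-1}\|+\Delta(u_j)$, so the difference after the pair module is $O(m^2\omega)$. The routing matrix sends $u_{2m-1}$ to zero. All later maps, including the head, are $1$-Lipschitz and fix zero. Every later activation vector of $x$, and its logit vector, therefore has norm $O(m^2\omega)$. This proves (iii).

**The Fourier fraction.** In the limit of (iv), the held-out rows of the last hidden table have total Frobenius norm $O(\sqrt p)$. Replacing them by zero changes each energy below by $o(p^2)$. Up to an isometry and a common factor, the training rows are $(\xi e_x,\zeta e_{y(x)})$, with the final coefficients of Lemma B.1.

By (4), each class has $n_c=(\rho+o(1))p$ training pairs. The projection of the table onto functions of $y(x)$ has energy
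$$\sum_c\frac{\xi^2n_c+\zeta^2n_c^2}{p}=(\zeta^2\rho^2+o(1))\,p^2 .$$
The class means are orthogonal, so the grid mean carries a fraction $1/p$ of this energy. The total energy is $(\xi^2+\zeta^2)(\rho+o(1))p^2$. Thus $A_H\to\rho\zeta^2/(\xi^2+\zeta^2)$, which is (iv). ∎

## Appendix C. The other geometries

Clause (i) of Theorem 4.4 follows from Lemma A.1 and Theorems 4.1 and 4.2, because $\mu_{S^c}(f_0)<0$ makes $f_0$ a memorizer. For the rest, take all radii equal to one, so that $\Gamma\asymp p^{-1/2}$.

### C.1 A uniform bound on memorization

Put $s_x=\mathbf 1_S(x)-\rho$ and $\Lambda(f)=\sum_{x\in\Omega}s_x\langle T_x,f(x)\rangle$. We use two published results.

- **[18, Theorem 1].** Over scalar bias-free ReLU networks $g$ with $D$ weight matrices of Frobenius norm at most one, and with independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_g\sum_i\epsilon_ig(x_i)\le\big(\sqrt{2D\log2}+1\big)\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
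- **[23, Theorem 6.10].** A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

**Lemma C.1.** With probability at least $1-e^{-2p}$, every network satisfies
$$|\Lambda(f)|\le22\sqrt{Dp}\ \|V\|_F\prod_\ell\|W^{(\ell)}\|_F .$$

*Proof.* Assume all the Frobenius norms equal one. Let $\mathcal G$ be the class of last-layer neurons $g=\sigma(w^\top h^{(D-1)})$ with $\|w\|\le1$ and all earlier Frobenius norms at most one. Each coordinate of $h^{(D)}$ is $\|w_j\|g_j$ with $g_j\in\mathcal G$, and $\sum_j\|w_j\|^2=1$. Hence
$$|\Lambda(f)|\le\Big\|\sum_xs_xe_{y(x)}h^{(D)}(x)^\top\Big\|_F\le\sup_{g\in\mathcal G}\Big\|\sum_xs_xg(x)e_{y(x)}\Big\|_2\le2\max_{v\in\mathcal N}Z_v .$$
Here $\mathcal N$ is a $\frac12$-net of the unit sphere of $\mathbb R^p$ with at most $5^p$ points, and $Z_v=\sup_g\sum_xs_xv_{y(x)}g(x)$.

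Symmetrization bounds $\mathbb EZ_v$ by $2\,\mathbb E\sup_g\sum_x\epsilon_x|v_{y(x)}|g(x)$. By homogeneity, $|v_{y(x)}|g(x)=g(|v_{y(x)}|x)$, and these rescaled inputs have total squared norm $2p$. The contraction principle removes the last ReLU, and the first cited result gives $\mathbb EZ_v\le7\sqrt{Dp}$.

Each class meets every row and column once, and $0\le g(x)\le\|W^{(1)}x\|$. The sum of $g(x)^2$ over a class is therefore at most $2$. It follows that $Z_v$ is a convex $\sqrt2$-Lipschitz function of the indicators $\mathbf 1_S(x)$. By the second cited result, $Z_v\le\mathbb EZ_v+4\sqrt p$ except with probability $e^{-4p}$. A union bound over $\mathcal N$ finishes the proof. ∎

**From Frobenius to Schatten norms.** Let $f\in\mathcal B_q$, and put $F_1=\|W^{(1)}\|_F\le(2p)^{1/2-1/q}$. On the full grid, the first hidden table has Frobenius norm at most $\sqrt{2p}\,F_1$. For any table $U$ with rows $u(x)^\top$,
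$$\sum_x|\langle T_x,Vu(x)\rangle|\le\|TV\|_F\|U\|_F\le\sqrt p\,\|U\|_F.\tag{10}$$

If $D=1$, Lemma C.1 gives $|\Lambda(f)|\le CF_1p^{1-\nu}$ directly. Otherwise $q<\infty$. Put $\tau=p^{-\nu}$, and obtain $f'$ by deleting all singular values at most $\tau$ from $W^{(2)},\dots,W^{(D)}$.

Each truncated matrix has squared Frobenius norm at most $\tau^{2-q}$. All spectral norms are at most one, so the last hidden table changes by at most $D\tau\sqrt{2p}\,F_1$. Lemma C.1 for $f'$ and (10) give
$$|\Lambda(f)|\le F_1\Big(22\sqrt{Dp}\ \tau^{-(q-2)(D-1)/2}+\sqrt2\,Dp\,\tau\Big)\le CF_1p^{1-\nu}.$$

Let $\hat\rho=n/p^2$. By Hoeffding's inequality, $|\hat\rho-\rho|\le p^{-1/2}$ except with probability $2e^{-2p}$. By (10), replacing $\rho$ with $\hat\rho$ in $\Lambda$ then costs at most $\sqrt{2p}\,F_1$. Finally,
$$\mu_S-\mu_{S^c}=\frac p{p-1}\cdot\frac1{p^2\hat\rho(1-\hat\rho)}\sum_x(\mathbf 1_S(x)-\hat\rho)\langle T_x,f(x)\rangle .$$
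Since $\nu\le1/2$, we obtain $|\mu_S-\mu_{S^c}|\le Cp^{-1/2-1/q-\nu}$. This is the uniform bound in (ii).

### C.2 A network that uses the rule

For $j=(k,\phi,\phi')$ with $k\in\mathbb Z_p$, put $\omega_k=2\pi k/p$ and
$$u_j(a)=\cos(\omega_ka+\phi),\quad u'_j(b)=\cos(\omega_kb+\phi'),\quad v_j(c)=\cos(\omega_kc+\phi+\phi').$$
Let $G_j(a,b,c)=v_j(c)\,\sigma(u_j(a)+u'_j(b))$. We have
$$\sigma(\cos s+\cos t)=\tfrac12(\cos s+\cos t)+\big|\cos\tfrac{s+t}2\big|\,\big|\cos\tfrac{s-t}2\big| .$$
For a uniform angle $\theta$, $\mathbb E|\cos(\theta/2)|=2/\pi$ and $\mathbb E\big[|\cos(\theta/2)|\cos\theta\big]=2/(3\pi)$. The average of $G_j$ over uniform phases is therefore $\frac4{3\pi^2}\cos(\omega_k(c-a-b))$. Averaging over $k$ gives $\frac4{3\pi^2}\mathbf 1\{c=a+b\}$, and $\frac4{3\pi^2}>0.135$.

The function $G_j$ is Lipschitz in the phases with an absolute constant. An equally spaced grid of phases, of fixed size at least three, thus gives an index set $J$ of size $O(p)$ whose average has error at most $0.005$. By Hoeffding's inequality and a union bound over $(a,b,c)$, there is also a multiset $J'$ of size $r=O(\log p)$ with error at most $0.015$. Both averages have margin above $0.1$ on all of $\Omega$.

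**One hidden layer.** Take the rows $(u_j,u'_j)/\sqrt{|J|}$ and the head columns $v_j/\sqrt{|J|}$ for $j\in J$. Then $W^\top W=I/2$ and $\|V\|_F\le\sqrt p$. The product of the norms is at most $(2p)^{1/q}\sqrt p$.

**Two or more hidden layers.** Put $z_a=(u_j(a))_{j\in J'}/\sqrt r$ and $z'_b=(u'_j(b))_{j\in J'}/\sqrt r$. These vectors have norm at most one. With the Hadamard rows of Appendix B.2, let the first layer send the left operand $a$ to
$$\big(\sigma(z_a)\otimes\chi_a,\ \sigma(-z_a)\otimes\chi_a\big)/\sqrt{N_0}.$$
Treat the right operand in the same way on separate neurons. The columns of this matrix are orthogonal with norm at most one, so $\|W^{(1)}\|_q\le(2p)^{1/q}$.

Half the entries of each $\chi_a$ are positive. Hence the matrix
$$W^{(2)}=2\,[I_r,-I_r,I_r,-I_r]\otimes\mathbf 1^\top/\sqrt{N_0}$$
produces the preactivation $z_a+z'_b$. It has rank $r$ and spectral norm $4$. Use $I_r$ in the remaining layers, and the head columns $v_j/\sqrt r$. The width is $O(p\log p)$, and the product of the norms is at most $4(2p)^{1/q}r^{(D-1)/q}\sqrt p$.

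In both cases, rescaling every matrix to unit norm gives the margin claimed in (ii).

### C.3 Assembly

A memorizer satisfies $\mu_S\le2(\mu_S-\mu_{S^c})\le2C\,\Gamma p^{-1/q-\nu}$. Dividing the margin of Appendix C.2 by this bound gives $\mathrm{Gap}(q,D)\ge p^{\nu-o(1)}$.

For (iii), return to general radii. By (1), a memorizer with $L\le\log p-1$ has $\mu_S\ge1$, so $\Gamma p^{-1/q}\ge p^\nu/(2C)$. The network of Appendix C.2 then has margin at least $p^{\nu-o(1)}$ on every pair. Its loss is at most $p\exp(-p^{\nu-o(1)})=\exp(-p^{\nu-o(1)})$. ∎
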